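# Limit Laws for the $L_2$ Minimum Distance Estimator of the Generalized Pareto Distribution at Every Shape Below Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail probabilities can be extrapolated by fitting a generalized Pareto survival function to the empirical one in $L_2$-distance. Boulin and Haufs (2025) proved that this estimator is asymptotically normal for independent, exactly generalized Pareto data with shape $0<\gamma<1$ and a compact parameter set. We find the rate and limit law of the unconstrained global minimizer for every $\gamma<2$, which is exactly its range of consistency. With $k$ expected exceedances, asymptotic normality at rate $\sqrt k$ holds for all $\gamma<3/2$. The rate drops to $\sqrt{k/\log^3k}$ at $\gamma=3/2$, and to $k^{2-\gamma}/\log k$ beyond it, where stable limits appear. For $\gamma<-2$, the fitted endpoint converges at rate $k^{|\gamma|/4}$ to a signed power of a normal variable. The limit theorems allow a random number of exceedances, an only approximately valid model and, for $\gamma\ne3/2$, serial dependence.

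**Keywords.** Peaks-over-threshold, Minimum distance estimation, Stable limits, Nonregular estimation, Mixing

## 1. Introduction

Probabilities of events beyond the observed range are commonly estimated by fitting a generalized Pareto distribution (GPD) to the excesses over a high threshold (Balkema and de Haan 1974; Pickands 1975). Boulin and Haufs (2025) carry out this fit by minimizing the $L_2$-distance between survival functions. Their main result, Theorem 3 of that paper, gives asymptotic normality for an iid GPD sample of fixed size, with the parameter in a compact subset of $(0,1)\times(0,\infty)$. In applications, exceedances cluster, their number is random, the GPD is an approximation, and the shape need not lie in $(0,1)$.

We strengthen their theorem in two ways. First, we pass from the idealized sample to the actual exceedances of a time series and remove the compactness constraint. Second, we cover every shape for which the estimator is consistent. For independent data the outcome is as follows.

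| Shape | Rate | Limit |
|---|---|---|
| $\gamma\le-2$ | $\sqrt k$ | normal of rank one; the endpoint converges faster |
| $-2<\gamma<3/2$ | $\sqrt k$ | bivariate normal |
| $\gamma=3/2$ | $\sqrt{k/\log^3k}$ | normal of rank one |
| $3/2<\gamma<2$ | $k^{2-\gamma}/\log k$ | stable of index $1/(\gamma-1)$ |
| $\gamma\ge2$ | none | the estimator is inconsistent |

General minimum distance theory rests on differentiability of the model in norm and on $\sqrt k$-boundedness of the empirical error in the same norm. See Pollard (1980), and Fan and Park (2024) for parameter-dependent supports. Once differentiability is checked, this theory covers exact iid samples with $-2<\gamma<1$. Differentiability fails for $\gamma\le-2$, and boundedness fails for $\gamma\ge1$.

The estimator also minimizes the continuous ranked probability score (CRPS). The CRPS theory of Yuen and Stoev (2014), applied with Lebesgue measure, requires a finite mean and a twice differentiable population criterion. Bladt and Øhlenschlæger (2026) prove consistency of score-based estimators of a positive tail index, and Chen et al. (2017) fit the GPD with other distances. To our knowledge, the theorem of Boulin and Haufs is the closest earlier result and the only limit law stated for the present estimator.

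Several of our tools are borrowed. Writing stable limits as integrals of a centered Poisson process follows Csörgő et al. (1986). The boundary $3/2$ also appears for integrated quantile processes in Beare and Kaji (2026), who use a truncation similar to the one in our consistency proof. Our two-stage treatment of the endpoint follows the mixed-rates scheme of Radchenko (2008). Signed powers of normal variables are familiar from nonregular median estimation (Knight 1998).

Section 2 states the conditions and main results. Section 3 verifies the conditions in standard models and treats extrapolation. The proofs are in the appendices.

## 2. Methods

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(0,\infty)$, and use the bracket whenever the product is integrable. The constant $C$ may change from line to line. Limits are taken as $n\to\infty$.

### 2.1. Peaks-over-Threshold Framework

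For $\theta=(g,\sigma)$, put
$$S_\theta(x)=(1+gx/\sigma)_+^{-1/g},\qquad Q_g(v)=\frac{v^{-g}-1}{g},$$
with the usual interpretation at $g=0$. Then $S_\theta\in L_2$ exactly when $\theta\in\Theta:=(-\infty,2)\times(0,\infty)$, and in that case $\|S_\theta\|^2=\sigma/(2-g)$.

The true shape is $\gamma$. Let $\theta_0=(\gamma,1)$ and $S=S_{\theta_0}$. Let $\dot S$ be the gradient of $S_\theta$ at $\theta_0$, set to zero where $S=0$, and let $\dot Q=(\partial_gQ_g,Q_g)^\top|_{g=\gamma}$. Differentiating $S_\theta(\sigma Q_g(v))=v$ gives $\dot S(Q_\gamma(v))=v^{1+\gamma}\dot Q(v)$, and hence
$$\langle f,\dot S\rangle=\int_0^1f(Q_\gamma(v))\,\dot Q(v)\,dv.\tag{1}$$

Let $X_1,\dots,X_n$ have a common continuous distribution function $F=1-\bar F$ with right endpoint $x^*$. Their joint law may depend on $n$. Given a threshold $u_n$, put $p_n=\bar F(u_n)$ and assume $k:=np_n\to\infty$. The number of exceedances is $K=\#\{t:X_t>u_n\}$. For scales $a_n>0$ and $x\ge0$, define
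$$S_n(x)=\frac{\bar F(u_n+a_nx)}{p_n},\qquad \hat S_n(x)=\frac1K\sum_{t=1}^n\mathbb 1(X_t>u_n+a_nx).$$
An exact GPD sample is the special case $u_n=0$, $K=k=n$, $S_n=S$, with $a_n$ equal to the true scale.

Dependence enters through $V_t=\bar F(X_t)/p_n$. For $v\in[0,1]$ and $y>0$, put
$$W_n(v)=\frac{\#\{t:V_t<v\}-kv}{\sqrt k},\qquad B_n(v)=W_n(v)-vW_n(1),\qquad N_n(y)=\#\{t:kV_t<y\}.$$

### 2.2. Minimum Distance Estimation (MDE)

Let $(\hat\gamma_n,\hat\sigma_n)$ be any measurable global minimizer over $\Theta$ of the $L_2$-distance between $S_\theta$ and the empirical survival function of the excesses. It is defined arbitrarily if no minimizer exists. The estimator does not use $a_n$, but a change of scale shows that
$$\hat\theta_n:=(\hat\gamma_n,\hat\sigma_n/a_n)\in\arg\min_{\theta\in\Theta}J_n(\theta),\qquad J_n(\theta)=\|\hat S_n-S_\theta\|^2.$$
Its rate will be
$$r_n=\begin{cases}\sqrt k,&\gamma<3/2,\\ \sqrt{k/\log^3k},&\gamma=3/2,\\ k^{2-\gamma}/\log k,&3/2<\gamma<2.\end{cases}$$

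**Condition 1 (Variance).** $\mathbb E\{W_n(v)-W_n(w)\}^2\le C|v-w|$ for all $n$ and all $v,w\in[0,1]$.

**Condition 2 (Model error).** We have $\gamma<2$, and $b_n:=r_n(S_n-S)$ converges in $L_2$ to a function $b$. If $\gamma\le-2$, then in addition $\sup_n\|b_n\|_\infty<\infty$ and $a_n=|\gamma|(x^*-u_n)$.

**Condition 3 (Limit of the counts).**

(a) If $\gamma<3/2$, the finite-dimensional distributions of $B_n$ converge to those of a centered Gaussian process $B$.

(b) If $\gamma=3/2$, the $X_t$ are independent.

(c) If $3/2<\gamma<2$, the finite-dimensional distributions of $N_n$ converge to those of a process $N$.

By Condition 1, $B$ and $N$ are continuous in probability, and we take measurable versions. No functional limit theorem is assumed. The next lemma replaces compactness of the parameter set.

**Lemma 1 (Global minimizers).** *Let $\gamma<2$ and $\eta>0$. There is $\delta>0$ such that, whenever $\|f-S\|\le\delta$, the map $\theta\mapsto\|f-S_\theta\|$ attains its minimum on $\Theta$, and every minimizer is within $\eta$ of $\theta_0$.*

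**Theorem 2 (Consistency).** *Assume Condition 1. In both cases below, a global minimizer exists with probability tending to one.*

(i) *If $\gamma<2$ and $\|S_n-S\|\to0$, then $\hat\theta_n\xrightarrow{\mathbb P}\theta_0$.*

(ii) *Let $\gamma=2$ and $S_n=S$, and let $z_*\approx1.256$ be the positive root of $e^z=1+2z$. Then*
$$(2-\hat\gamma_n)\log k\xrightarrow{\mathbb P}2z_*,\qquad \hat\sigma_n/a_n\xrightarrow{\mathbb P}4(1-e^{-z_*})^2\approx2.047.$$

Since $\hat\gamma_n<2$ by construction, the estimator is consistent for exact GPD samples if and only if $\gamma<2$.

For the main result, put $\omega=(\gamma,1)^\top$ and
$$H_\gamma=\begin{pmatrix}\dfrac{16(2-\gamma)^3}{6-\gamma}&-4(2-\gamma)^2\\[2mm]-4(2-\gamma)^2&8(2-\gamma)\end{pmatrix}\ \ (-2<\gamma<2),\qquad H_\gamma=\frac{(2-\gamma)^3}{2}\,\omega\omega^\top\ \ (\gamma\le-2).$$
The two formulas agree at $\gamma=-2$.

**Theorem 3 (Asymptotic Distribution).** *Under Conditions 1–3,*
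$$r_n(\hat\theta_n-\theta_0)\xrightarrow{\mathcal D}\Lambda:=H_\gamma\big(Z+\langle b,\dot S\rangle\big),$$
*where, with $Z_0$ standard normal,*
$$Z=\begin{cases}\displaystyle\int_0^1B(v)\dot Q(v)\,dv,&\gamma<3/2,\\[2mm] \big(4Z_0/\sqrt{27},\ 0\big)^\top,&\gamma=3/2,\\[1mm] \displaystyle\Big(\frac1\gamma\int_0^\infty\{N(y)-y\}\,y^{-\gamma}\,dy,\ 0\Big)^\top,&3/2<\gamma<2.\end{cases}$$
*The integrals converge absolutely almost surely. Moreover, jointly for finitely many $x$ with $S(x)>0$,*
$$r_n\{S_{\hat\theta_n}(x)-S(x)\}\xrightarrow{\mathcal D}\dot S(x)^\top\Lambda.$$

For $0<\gamma<2$, the proof also applies to any consistent sequence with $\nabla J_n(\hat\theta_n)=o_{\mathbb P}(1/r_n)$. This is the formulation used by Boulin and Haufs.

### 2.3. The endpoint of a very short tail

For $\gamma\le-2$, the limit $\Lambda$ is a multiple of $\omega$, the direction in which the GPD endpoint stays fixed. The error of the fitted endpoint $\hat x_n^*=u_n-\hat\sigma_n/\hat\gamma_n$ therefore appears only on a finer scale. Put $\nu=-1/\gamma$ and
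$$\chi(y)=\nu y(1-y)^{\nu-1}+\frac{(1+2\nu)(1+4\nu)}{8\nu}(1-y)^\nu\log(1-y),\qquad 0<y<1,$$
and define the normal variable
$$\xi=\int_0^1\{B((1-y)^\nu)+b(\nu y)\}\,\chi(y)\,dy.$$
For $\gamma<-2$, let $r_n^*=k^{|\gamma|/4}$ and $\kappa=\int_{\mathbb R}\{(z+1)_+^\nu-z_+^\nu\}^2dz$. For $\gamma=-2$, let $r_n^*=\sqrt k\log k$ and $\kappa=1/8$.

**Theorem 4 (Endpoint).** *Assume Conditions 1–3 and $\gamma\le-2$. Jointly with the convergence in Theorem 3,*
$$r_n^*\,\frac{\hat x_n^*-x^*}{x^*-u_n}\xrightarrow{\mathcal D}\operatorname{sgn}(\xi)\left(\frac{2|\xi|}{(1+2\nu)\kappa}\right)^{|\gamma|/2}.$$

## 3. Application to Standard Models

### 3.1. Independent observations

For independent $X_t$, Condition 1 holds with $C=1$. The covariance of $B_n$ is $v\wedge w-vw$, so Lindeberg's theorem gives Condition 3(a) with a Brownian bridge $B$. The Poisson limit theorem gives Condition 3(c) with a unit-rate Poisson process $N$.

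For $g,g'<3/2$, direct integration yields
$$\operatorname{Cov}\Big(\int_0^1B(v)v^{-g}dv,\ \int_0^1B(v)v^{-g'}dv\Big)=\frac1{(2-g)(2-g')(3-g-g')}.\tag{2}$$
Hence $\operatorname{Cov}(\Lambda)$ is a rational function of $\gamma$ on $(-2,3/2)$. The covariance matrix that Boulin and Haufs computed for $0<\gamma<1$ is therefore valid on this whole interval.

For $\gamma\le-2$, we use $\omega^\top\dot Q(v)=v^{-\gamma}\log(1/v)$ and differentiate (2) in both arguments. This gives a different formula,
$$\operatorname{Cov}(\Lambda)=\frac{(2-\gamma)^2(10\gamma^2-34\gamma+29)}{4(3-2\gamma)^3}\,\omega\omega^\top.$$

For $3/2<\gamma<2$, put $\alpha=1/(\gamma-1)$. Integration by parts identifies $\gamma Z_1$ with the compensated Poisson integral of $y\mapsto\alpha y^{-1/\alpha}$. It is thus centered and $\alpha$-stable, with Lévy measure concentrated on $(0,\infty)$ and assigning mass $(\alpha/x)^\alpha$ to $(x,\infty)$.

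In every regime both coordinates of $\Lambda$ are nondegenerate, and so is $\xi$. All the stated rates are therefore exact. In particular, for iid GPD samples, asymptotic normality at rate $\sqrt k$ holds if and only if $\gamma<3/2$.

### 3.2. Time series

Condition 1 holds for every $m$-dependent sequence, with $C=2m+1$. More general series are covered by blocking assumptions of the kind used by Drees (2000, 2003).

**Proposition 5.** *Let $(X_t)$ be stationary with $\beta$-mixing coefficients $\beta(\cdot)$. Suppose that positive integers $\ell_n=o(m_n)$ and $m_n=o(\sqrt k)$ satisfy $n\beta(\ell_n)/m_n\to0$ and*
$$\sum_{j=1}^{m_n}\mathbb P(V_1\in I,\ V_{1+j}\in I)\le Cp_n|I|\quad\text{for all intervals }I\subset[0,1].$$
*Suppose also that*
$$\frac1{m_np_n}\operatorname{Cov}\Big(\sum_{t\le m_n}\mathbb 1(V_t<v),\ \sum_{t\le m_n}\mathbb 1(V_t<w)\Big)$$
*converges for all $v,w\in[0,1]$. Then the sample coincides, with probability tending to one, with an array that has margins $F$ and satisfies Conditions 1 and 3(a). These assumptions may thus replace those two conditions in all our results.*

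### 3.3. Second-order tails and the choice of threshold

Let $U(t)=F^{\leftarrow}(1-1/t)$. The usual second-order condition, with parameters $\gamma$ and $\rho\le0$, has the following uniform form (Drees 1998; de Haan and Ferreira 2006, Theorem 2.3.6). There are functions $a_0>0$ and $A_0\to0$ such that, for every $\varepsilon>0$, all large $t$ and all $x\ge1$,
$$\left|\frac{\{U(tx)-U(t)\}/a_0(t)-Q_\gamma(1/x)}{A_0(t)}-\Psi(x)\right|\le\varepsilon x^{\gamma+\rho+\varepsilon}.\tag{3}$$
Here $\Psi(x)$ equals $Q_{\gamma+\rho}(1/x)$ if $\rho<0$, equals $\gamma^{-1}x^\gamma\log x$ if $\rho=0\ne\gamma$, and equals $\frac12\log^2x$ if $\rho=\gamma=0$.

**Proposition 6.** *Assume (3) with $\gamma<2$. Let $u_n=U(n/k)$, where $k/n\to0$ and $r_nA_0(n/k)\to\lambda\in\mathbb R$. Take $a_n=a_0(n/k)$ if $\gamma\ge0$, and $a_n=|\gamma|(x^*-u_n)$ if $\gamma<0$. Then Condition 2 holds with $b=\lambda S\,\psi(S)$ on $\{S>0\}$ and $b=0$ elsewhere, where*
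$$\psi(v)=\begin{cases}(v^{-\rho}-1)/(\gamma+\rho),&\gamma<0\text{ and }\rho<0,\\ v^\gamma\Psi(1/v),&\text{otherwise.}\end{cases}$$
*If $\rho<0<\gamma$, then also $\sup_{x\ge0}|S_n(x)/S(x)-1|=O(1/r_n)$.*

### 3.4. Extrapolation

Let $q_n=u_n+a_nx_n$. The probability $\pi_n=\bar F(q_n)$ is estimated by $\hat\pi_n=(K/n)\,S_{(\hat\gamma_n,\hat\sigma_n)}(q_n-u_n)$. The next result permits levels far beyond the sample maximum.

**Corollary 7.** *Assume Conditions 1–3 with $0<\gamma<2$. If $x_n\to\infty$, $\log x_n=o(r_n)$ and $S_n(x_n)/S(x_n)=1+O(1/r_n)$, then*
$$\frac{r_n}{\log x_n}\Big(\frac{\hat\pi_n}{\pi_n}-1\Big)\xrightarrow{\mathcal D}\frac{\Lambda_1}{\gamma^2}.$$

## 4. Conclusion

The $L_2$-MDE has three critical shapes. At $-2$ the model ceases to be differentiable in $L_2$, although asymptotic normality survives. At $3/2$ the rate $\sqrt k$ is lost, and at $2$ consistency is lost. The earlier boundaries $0$ and $1$ play no role in the limit law.

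The limit at $\gamma=3/2$ is proved here only for independent data. We have not treated a free location parameter or the estimation of the limiting covariance under dependence.

## A. Proofs for Section 2

Put $\Delta_n=\hat S_n-S$. Almost surely, $X_t>u_n+a_nx$ is equivalent to $V_t<S_n(x)$ for all $x\ge0$. Hence $K/k=1+k^{-1/2}W_n(1)=1+O_{\mathbb P}(k^{-1/2})$, and
$$\frac Kk\Delta_n=k^{-1/2}B_n(S)+(S_n-S)+k^{-1/2}\{W_n(S_n)-W_n(S)\}.\tag{4}$$
Condition 1 and the first moment of the counts give
$$\mathbb E|W_n(v)-W_n(w)|\le\min\{C|v-w|^{1/2},\ 2\sqrt k\,|v-w|\}.\tag{5}$$

### A.1. Consistency

**Proof of Lemma 1.** Suppose $\|S_{\theta_m}-S\|\to0$, where $\theta_m=(g_m,\sigma_m)$. The functions are monotone and $S$ is continuous, so the convergence is pointwise on $(0,\infty)$. The quantiles then converge: $\sigma_mQ_{g_m}(v)\to Q_\gamma(v)$ for $0<v<1$. Since $Q_g(1/4)/Q_g(1/2)=1+2^g$, we obtain $g_m\to\gamma$, and then $\sigma_m\to1$.

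We may assume that the closed $\eta$-ball around $\theta_0$ lies in $\Theta$. By the preceding paragraph, there is $\delta>0$ with $\|S_\theta-S\|>2\delta$ outside this ball. There, $\|f-S_\theta\|>\delta\ge\|f-S\|$. Finally, $S_\theta$ is nondecreasing in both parameters, so $\theta\mapsto S_\theta\in L_2$ is continuous by dominated convergence. The minimum over the ball is therefore attained. ∎

**Proof of Theorem 2(i).** Fix $\eta\in(0,1)$. The event $E=\{\min_tV_t\ge\eta/k\}$ has probability at least $1-\eta$. On $E$ we have $W_n(v)^2=kv^2$ for $v\le\eta/k$. Using Condition 1 for larger $v$ gives
$$\mathbb E[W_n(v)^2\mathbb 1_E]\le C\eta^{-1}\min(v,kv^2),\qquad 0\le v\le1.$$
By separating the cases $S_n\le2S$ and $S_n>2S$, we also get
$$\min(S_n,kS_n^2)\le4\min(S,kS^2)+4k(S_n-S)^2.$$
The right side of (4) equals $S_n-S+k^{-1/2}\{W_n(S_n)-SW_n(1)\}$. Markov's inequality thus yields
$$\|\Delta_n\|^2=O_{\mathbb P}\Big(\int_0^\infty\min(S/k,S^2)\,dx+\|S_n-S\|^2\Big).\tag{6}$$
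This is $o_{\mathbb P}(1)$ because $S\in L_2$, and Lemma 1 applies. ∎

**Proof of Theorem 2(ii).** Here $S(x)=(1+2x)^{-1/2}$. Put $T=2\log k$ and $f_T(x)=(2x)^{-1/2}\mathbb 1(1\le x\le k^2)$, so that $\|f_T\|^2=T/2$.

*Reduction to a deterministic problem.* By (4) and Condition 1,
$$\int_0^{k^2}\Delta_n^2=O_{\mathbb P}\Big(k^{-1}\int_0^{k^2}S\Big)=O_{\mathbb P}(1).$$
Also $\hat S_n(k^2)=O_{\mathbb P}(1/k)$ and $\mathbb P(\hat S_n(Mk^2)>0)\le M^{-1/2}$, so $\int_{k^2}^\infty\hat S_n^2=O_{\mathbb P}(1)$. Since $\|S\mathbb 1_{[0,k^2]}-f_T\|=O(1)$, it follows that $\|\hat S_n-f_T\|=O_{\mathbb P}(1)$. With $m_T(\theta)=\|f_T-S_\theta\|^2/T$, we conclude that
$$\sup_{\theta\in\Theta}\big|\{J_n(\theta)/T\}^{1/2}-m_T(\theta)^{1/2}\big|\xrightarrow{\mathbb P}0.\tag{7}$$

*The limiting criterion.* Write $1/g=1/2+z/T$ with $z>0$, and substitute $x=e^{Tt}$ in $\langle f_T,S_\theta\rangle$. Bounded convergence shows that, locally uniformly in $(z,\sigma)\in(0,\infty)^2$,
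$$m_T(\theta)\to\frac12-\sqrt\sigma\,\frac{1-e^{-z}}z+\frac\sigma{4z}.$$
For fixed $z$, the limit is minimized at $\sqrt\sigma=2(1-e^{-z})$, with value $\frac12-(1-e^{-z})^2/z$. This value is below $\frac12$ and has the unique minimizer $z_*$.

*Localization.* Suppose $m_T(\theta)\le\frac12-\eta$ for a fixed $\eta>0$, and put $P=\langle f_T,S_\theta\rangle$. Then
$$\|S_\theta\|^2+\eta T\le2P\le\sqrt{2T}\,\|S_\theta\|,$$
so $\|S_\theta\|^2\asymp T$ and $P\ge\eta T/2$. On the other hand,
$$P\le\int_0^\infty(2x)^{-1/2}S_\theta(x)\,dx=\sqrt{2\sigma}\int_0^1Q_g(v)^{1/2}dv.$$
For $g\le0$, Jensen's inequality bounds this by $\sqrt{2\sigma/(1-g)}\le2\|S_\theta\|$. For $0<g<2$, the inequality $Q_g(v)\le v^{-\max(g,1)}$ bounds it by $6\|S_\theta\|/\sqrt{2-g}$. Hence $2-g=O(1/T)$.

In particular $g\ge1$ for large $T$, so $S_\theta(x)\le(\sigma/x)^{1/2}$ and $P\le T\sqrt{\sigma/2}$. This gives $\sigma\ge\eta^2/2$. Since $\sigma\asymp T(2-g)$, the pair $(z,\sigma)$ lies in a fixed compact subset of $(0,\infty)^2$.

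Together with (7), these facts show that minimizers exist with probability tending to one, and that their coordinates $(z,\sigma)$ converge in probability to $(z_*,4(1-e^{-z_*})^2)$. Finally, $2-g=4z/(T+2z)$. ∎

### A.2. Local geometry of the model

For $\gamma<0$, put $\nu=-1/\gamma$ and use the smooth local coordinates
$$\theta(c,h)=\Big(-\frac1c,\ \frac{\nu}{c(1-h)}\Big),\qquad |h|\le\tfrac12,$$
so that $\theta(\nu,0)=\theta_0$. Define
$$G_{c,h}(y)=S_{\theta(c,h)}(\nu y)=(1-y+hy)_+^c,\qquad D_{c,h}=G_{c,h}-G_{c,0}.$$
These functions vanish for $y\ge2$. Let $e_1(y)=(1-y)^\nu\log(1-y)$ and $e_2(y)=\nu y(1-y)^{\nu-1}$ on $(0,1)$, extended by zero.

The function $(c,w)\mapsto w^c\log w$ is uniformly continuous on $[\nu/2,2\nu]\times[0,1]$. Hence, as $(s,h)\to0$ and uniformly in $y$,
$$\partial_cG_{\nu+s,h}=e_1+o(1),\qquad G_{\nu+s,h}-G_{\nu,0}=D_{\nu,h}+s\{e_1+o(1)\}.\tag{8}$$
For $0<y<1$ we have
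$$\frac{D_{c,h}(y)}h\to e_2(y)\ \text{ as }(c,h)\to(\nu,0),\qquad \Big|\frac{D_{c,h}(y)}h\Big|\le(c\vee1)(1-y)^{(c\wedge1)-1}.\tag{9}$$
For $c\ge1$ the bound is the mean value theorem. For $c<1$ it follows from the concavity inequality $|(w+d)_+^c-w^c|\le|d|w^{c-1}$, valid for $w>0$ and $d\in\mathbb R$.

On $[1,\infty)$, the function $D_{c,h}$ is bounded by $|h|^c$ and is supported on an interval of length at most $2|h|$. Together with (9), this gives $\int|D_{\nu,h}|=O(|h|)$.

**Lemma 8.** (i) *For $-2<\gamma<2$, the map $\theta\mapsto S_\theta\in L_2$ is Fréchet differentiable at $\theta_0$ with derivative $\dot S$, and $\Gamma:=\langle\dot S,\dot S^\top\rangle=H_\gamma^{-1}$. For $0<\gamma<2$, it has a Lipschitz derivative near $\theta_0$.*

(ii) *As $h\to0$, we have $\|D_{\nu,h}\|^2\sim\kappa|h|^{1+2\nu}$ if $\gamma<-2$, and $\|D_{\nu,h}\|^2\sim\frac14h^2\log(1/|h|)$ if $\gamma=-2$.*

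**Proof.** (i) For $\gamma>0$, the parameter derivatives of $S_\theta(x)$ of order at most two are bounded near $\theta_0$ by $CS_\theta(x)\log^2(e+x)$. This is at most $C(1+x)^{-a}$ for some $a>1/2$, and Taylor's formula gives both differentiability claims.

For $\gamma=0$, take $|g|\le1/20$ and $\frac12\le\sigma\le2$. Where $S_\theta(x)>0$, differentiate $-\log S_\theta(x)=\int_0^x(\sigma+gy)^{-1}dy$ and use $\max\{1,(1+gx/\sigma)^{-1}\}\le S_\theta(x)^{-1/20}$. The derivatives of $S_\theta(x)$ of order at most two are then bounded by
$$C(1+x)^4S_\theta(x)^{4/5}\le C(1+x)^{-12}.$$
They tend to zero at a finite endpoint. Thus $S_\theta(x)$ is twice continuously differentiable in $\theta$, and Taylor's formula applies again.

For $-2<\gamma<0$ we have $\nu>1/2$, so the bound in (9) is square integrable at $c=\nu$. Moreover $\int_1^\infty D_{\nu,h}^2\le2|h|^{1+2\nu}=o(h^2)$. Hence $D_{\nu,h}/h\to e_2$ in $L_2$, and (8) gives differentiability.

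By (1), $\Gamma=\int_0^1\dot Q\dot Q^\top v^{1+\gamma}dv$. With $m=2+\gamma$ and $g,g'$ near $\gamma$,
$$\int_0^1Q_gQ_{g'}v^{1+\gamma}dv=\frac{2m-g-g'}{m(m-g)(m-g')(m-g-g')}.$$
Differentiating at $g=g'=\gamma$ gives
$$\Gamma=\frac1{4-\gamma^2}\begin{pmatrix}\frac{6-\gamma}{2(2-\gamma)^2}&\frac{6-\gamma}{4(2-\gamma)}\\[1mm] \frac{6-\gamma}{4(2-\gamma)}&1\end{pmatrix},$$
whose inverse is $H_\gamma$.

(ii) Substitute $y=1-|h|z$. With $\pm$ denoting the sign of $h$,
$$\|D_{\nu,h}\|^2=|h|^{1+2\nu}\int_{-2}^{1/|h|}\big\{(z\pm(1-|h|z))_+^\nu-z_+^\nu\big\}^2dz.$$
The integrand is bounded on $[-2,1]$ and is at most $z^{2\nu-2}$ for $z\ge1$. If $\nu<1/2$, dominated convergence gives the limit $\kappa$ for either sign, the two limits being equal by translation. If $\nu=1/2$, the integrand equals $(1-|h|z)^2/(4z)+O(z^{-2})$ for $z\ge1$. The integral is then $\frac14\log(1/|h|)+O(1)$. ∎

### A.3. The linear term

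**Lemma 9.** *Let $\Xi_n,\Xi$ be measurable processes on an open interval, with $\Xi_n\to\Xi$ in finite-dimensional distributions and $\mathbb E|\Xi_n(y)|\le m(y)$. Suppose that $\mathbb E|\Xi_n(y)-\Xi_n(y')|\le C|y-y'|^{1/2}$ on each compact subinterval for all large $n$. If $f$ is vector-valued and locally integrable with $\int m|f|<\infty$, then $\int\Xi_nf\xrightarrow{\mathcal D}\int\Xi f$, and the limiting integral converges absolutely almost surely.*

**Proof.** Both moment bounds pass to $\Xi$ by Fatou's lemma. Restrict the integrals to a large compact subinterval, and replace the processes by their step approximations on a fine grid. The resulting errors are arbitrarily small in $L_1(\mathbb P)$, uniformly for large $n$. The approximating finite sums converge in distribution. ∎

**Lemma 10.** *Under Conditions 1–3,*
$$r_n\langle\Delta_n,\dot S\rangle\xrightarrow{\mathcal D}Z+\langle b,\dot S\rangle.$$
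*If $\gamma\le-2$, then more generally $\sqrt k\langle\Delta_n,f\rangle\xrightarrow{\mathcal D}\langle B(S)+b,f\rangle$ for every integrable vector-valued $f$ supported in $[0,\nu]$.*

**Proof.** Take $f=\dot S\in L_2$ if $\gamma>-2$, and $f$ as in the statement otherwise. Multiply (4) by $r_nf$ and integrate. By (5), the expected absolute value of the last term is at most
$$\int\min\{C(r_n|b_n|/k)^{1/2},\ 2|b_n|\}\,|f|.$$
Every subsequence has a further subsequence along which $b_n\to b$ almost everywhere, with an envelope in $L_2$. For $\gamma\le-2$ there is also a constant envelope. Since $r_n/k\to0$, dominated convergence shows that the display tends to zero and that $\langle b_n,f\rangle\to\langle b,f\rangle$.

It remains to treat $r_nk^{-1/2}\langle B_n(S),f\rangle$. For $f=\dot S$, identity (1) turns this into
$$Z_n:=r_nk^{-1/2}\int_0^1B_n(v)\dot Q(v)\,dv.$$

*Case $\gamma<3/2$.* We have $\mathbb E|B_n(v)|\le C\sqrt v$ and $|\dot Q(v)|\le Cv^{-\gamma_+}(1+\log^2v)$. The product is integrable, so Lemma 9 gives $Z_n\xrightarrow{\mathcal D}Z$. The same lemma handles a general integrable $f$ after the substitution $v=S(x)$.

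*Case $\gamma=3/2$.* Here
$$Z_n=(k\log^3k)^{-1/2}\sum_{t=1}^n\phi(V_t)\mathbb 1(V_t<1),\qquad \phi(w)=\int_w^1\dot Q(v)\,dv-\int_0^1v\dot Q(v)\,dv.$$
We have $\int_0^1\phi=0$. As $w\downarrow0$, the coordinates satisfy $\phi_1(w)\sim\frac43w^{-1/2}\log(1/w)$ and $\phi_2(w)\sim\frac43w^{-1/2}$.

Delete the terms with $V_t<w_n:=1/(k\sqrt{\log k})$. This changes the sum with probability at most $kw_n\to0$. The truncated sum has mean $O(\sqrt k\log^{3/4}k)$, and each of its terms is $O(\sqrt k\log^{5/4}k)$. Both bounds are $o(\sqrt{k\log^3k})$. Further,
$$k\int_{w_n}^1\phi_1^2\sim\frac{16}{27}k\log^3k,\qquad k\int_{w_n}^1\phi_2^2=O(k\log k).$$
Lindeberg's theorem gives $Z_n\xrightarrow{\mathcal D}Z$.

*Case $3/2<\gamma<2$.* Since $\int_0^1v|\dot Q(v)|\,dv<\infty$ and $r_n=o(\sqrt k)$, the term $vW_n(1)$ in $B_n$ is negligible. The substitution $y=kv$ yields
$$Z_n=\int_0^k\{N_n(y)-y\}f_n(y)\,dy+o_{\mathbb P}(1),\qquad f_n(y)=\frac{k^{-\gamma}\dot Q(y/k)}{\log k}.$$
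Here $f_n(y)\to(y^{-\gamma}/\gamma,0)^\top$ and $|f_n(y)|\le Cy^{-\gamma}(1+|\log y|)$. By (5), $\mathbb E|N_n(y)-y|\le C\min(y,\sqrt y)$ for $y\le k$. The product of these two bounds is integrable on $(0,\infty)$, because $3/2<\gamma<2$. We may thus replace $f_n$ by its limit and apply Lemma 9 to $\{N_n(y)-y\}\mathbb 1(y\le k)$. ∎

### A.4. The limit theorems

**Proof of Theorem 3.** Put $d_n=\hat\theta_n-\theta_0$, which is $o_{\mathbb P}(1)$ by Theorem 2. In view of Lemma 10 and the delta method, it suffices to show
$$d_n=H_\gamma\langle\Delta_n,\dot S\rangle+o_{\mathbb P}(1/r_n).\tag{10}$$

*Case $0<\gamma<2$.* The first-order condition gives
$$\big\langle\Delta_n-(S_{\hat\theta_n}-S),\ \nabla_\theta S_{\hat\theta_n}\big\rangle=o_{\mathbb P}(1/r_n).$$
By Lemma 8(i) and the Cauchy–Schwarz inequality,
$$\Gamma d_n=\langle\Delta_n,\dot S\rangle+O_{\mathbb P}\big(|d_n|(\|\Delta_n\|+|d_n|)\big)+o_{\mathbb P}(1/r_n).$$
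The middle term is $o_{\mathbb P}(|d_n|)$ by (6). Lemma 10 then gives $d_n=O_{\mathbb P}(1/r_n)$, and (10) follows. No rate for $\|\Delta_n\|$ is needed here.

*Case $-2<\gamma\le0$.* We use the argument of Pollard (1980). As $S$ is integrable, (6) gives $\|\Delta_n\|=O_{\mathbb P}(k^{-1/2})$. Since $\|S_{\hat\theta_n}-S\|\le2\|\Delta_n\|$, Lemma 8(i) implies $d_n=O_{\mathbb P}(k^{-1/2})$.

Put $d_n^*=H_\gamma\langle\Delta_n,\dot S\rangle$, so that $d_n^{*\top}\dot S$ is the orthogonal projection of $\Delta_n$ onto the span of the coordinates of $\dot S$. The inequality $J_n(\hat\theta_n)\le J_n(\theta_0+d_n^*)$ gives
$$\|\Delta_n-d_n^\top\dot S\|^2\le\|\Delta_n-d_n^{*\top}\dot S\|^2+o_{\mathbb P}(1/k).$$
By orthogonality, $\|(d_n-d_n^*)^\top\dot S\|^2=o_{\mathbb P}(1/k)$, which is (10).

*Case $\gamma\le-2$.* Write $\hat\theta_n=\theta(\hat c,\hat h)$ with $\hat c=\nu+\hat s$, and put $\tilde\Delta_n(y)=\Delta_n(\nu y)$. By Condition 2, $\tilde\Delta_n$ vanishes on $[1,\infty)$. By (4), (5) and Condition 2,
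$$\sup_y\mathbb E\big|Kk^{-1/2}\tilde\Delta_n(y)\big|\le C.\tag{11}$$
The first-order condition in $c$, combined with (8), (11) and $\int|D_{\nu,h}|=O(|h|)$, gives
$$\hat s\{\|e_1\|^2+o_{\mathbb P}(1)\}=\langle\tilde\Delta_n,e_1\rangle+O_{\mathbb P}(|\hat h|)+o_{\mathbb P}(k^{-1/2}).\tag{12}$$
The other coordinate $\hat h$ minimizes
$$M_n(h):=\frac{J_n(\theta(\hat c,h))-J_n(\theta(\hat c,0))}{\nu}=\|D_{\hat c,h}\|^2-2\big\langle\tilde\Delta_n-(G_{\hat c,0}-G_{\nu,0}),\ D_{\hat c,h}\big\rangle.$$
The last integral extends only over $(0,1)$.

Choose a deterministic sequence $\delta_n\to0$ with $\delta_n\ge k^{-1/4}$ and $\mathbb P(|\hat s|\vee|\hat h|\le\delta_n)\to1$. Let $R_n(y)$ be the supremum of $|D_{c,h}(y)/h-e_2(y)|$ over $|c-\nu|\le\delta_n$ and $0<|h|\le\delta_n$. By (9) and dominated convergence, $\int_0^1R_n\to0$. Hence $\int_0^1|\tilde\Delta_n|R_n=o_{\mathbb P}(k^{-1/2})$ by (11). Uniformly in $|h|\le\delta_n$, we obtain
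$$M_n(h)=\|D_{\hat c,h}\|^2-2h\big\{\langle\tilde\Delta_n,e_2\rangle-\hat s\langle e_1,e_2\rangle+o_{\mathbb P}(k^{-1/2}+|\hat s|)\big\}.\tag{13}$$

Since $M_n(\hat h)\le M_n(0)=0$, relations (11)–(13) imply
$$\|D_{\hat c,\hat h}\|^2\le|\hat h|\,O_{\mathbb P}(k^{-1/2}+|\hat h|).$$
Now $\nu\le1/2$, so $e_2\notin L_2$. By (9) and Fatou's lemma, $\|D_{c,h}\|^2/h^2\to\infty$ as $(c,h)\to(\nu,0)$. This forces the first of the following relations, and (12) then gives the second:
$$\hat h=o_{\mathbb P}(k^{-1/2}),\qquad \hat s=\frac{\langle\tilde\Delta_n,e_1\rangle}{\|e_1\|^2}+o_{\mathbb P}(k^{-1/2}).\tag{14}$$
Because $\partial_c\theta(\nu,0)=\gamma\omega$ and $e_1(y)=\gamma\omega^\top\dot S(\nu y)$, it follows that
$$d_n=\frac{\omega\omega^\top\langle\Delta_n,\dot S\rangle}{\|\omega^\top\dot S\|^2}+o_{\mathbb P}(k^{-1/2}).$$
Finally, $\|\omega^\top\dot S\|^2=\int_0^1v^{1-\gamma}\log^2v\,dv=2/(2-\gamma)^3$. This proves (10). ∎

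**Proof of Theorem 4.** We continue from the last case. Direct integration gives
$$\|e_1\|^2=\frac2{(1+2\nu)^3},\qquad\langle e_1,e_2\rangle=-\frac{1+4\nu}{4\nu(1+2\nu)^2},$$
so $\chi=e_2-\langle e_1,e_2\rangle e_1/\|e_1\|^2$. Put $\xi_n=\sqrt k\langle\tilde\Delta_n,\chi\rangle$. By Lemma 10, $\xi_n\xrightarrow{\mathcal D}\xi$, jointly with the linear term in (10). By (13) and (14), uniformly in $|h|\le\delta_n$,
$$M_n(h)=\|D_{\hat c,h}\|^2-2hk^{-1/2}\{\xi_n+o_{\mathbb P}(1)\}.\tag{15}$$

We next replace $\hat c$ by $\nu$. The value $D_{c,h}(y)$ is the integral of $cw^{c-1}$ between two points of $[0,1]$ that do not depend on $c$. Split this integral at $\eta_n=\exp(-k^{1/4})$. Since $\hat s=O_{\mathbb P}(k^{-1/2})$, we have $(\hat c/\nu)w^{\hat s}=1+o_{\mathbb P}(1)$ uniformly on $[\eta_n,1]$. With probability tending to one, the part below $\eta_n$ is at most $\eta_n^{\nu/2}$ for either exponent. Hence, uniformly in $h$,
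$$\|D_{\hat c,h}\|^2=\{1+o_{\mathbb P}(1)\}\|D_{\nu,h}\|^2+O_{\mathbb P}(\eta_n^{\nu/2}).\tag{16}$$

On the event $|\hat h|\ge1/r_n^*$, the inequality $M_n(\hat h)\le0$ now gives $\|D_{\nu,\hat h}\|^2/|\hat h|=O_{\mathbb P}(k^{-1/2})$. By Lemma 8(ii), $r_n^*\hat h=O_{\mathbb P}(1)$. For $\gamma=-2$, this step also uses $\log(1/|\hat h|)\ge\frac12\log k$, which holds with probability tending to one by (14).

Combining (15), (16) and Lemma 8(ii), we find that, uniformly for $t$ in compact sets,
$$\sqrt k\,r_n^*M_n(t/r_n^*)=\kappa|t|^{1+2\nu}-2t\xi_n+o_{\mathbb P}(1).$$
The function $t\mapsto\kappa|t|^{1+2\nu}-2tx$ has the unique minimizer
$$\tau(x)=\operatorname{sgn}(x)\Big(\frac{2|x|}{(1+2\nu)\kappa}\Big)^{1/(2\nu)},$$
which is continuous in $x$. Tightness of $(r_n^*\hat h,\xi_n)$ therefore implies $r_n^*\hat h=\tau(\xi_n)+o_{\mathbb P}(1)$. The assertion follows from $(\hat x_n^*-x^*)/(x^*-u_n)=\hat h/(1-\hat h)$. ∎

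## B. Proofs for Section 3

**Proof of Proposition 5.** Divide the sample into alternating long blocks of length $m_n$ and short blocks of length $\ell_n$, with a remainder of length less than $m_n+\ell_n$. By Berbee's (1979) coupling lemma, blocks separated by gaps of at least $\ell_n$ can be replaced, on an enlarged space, by independent blocks with the same laws. Each new block differs from its original with probability at most $\beta(\ell_n)$. Apply this separately to the long and the short blocks. The new array has margins $F$ and differs from the sample with probability $O(n\beta(\ell_n)/m_n)\to0$.

In a block of length $j\le m_n$, the number of $V_t$ in an interval $I$ has second moment at most $Cjp_n|I|$. The contributions of the long blocks, the short blocks and the remainder to $W_n(v)-W_n(w)$ therefore have variances at most $C|v-w|$ times $1$, $\ell_n/m_n$ and $m_n/n$, respectively. This proves Condition 1 and shows that only the long blocks matter in the limit. Their contributions are independent and bounded by $m_n/\sqrt k\to0$, and the covariances of their sum converge. Lindeberg's theorem gives Condition 3(a). ∎

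**Proof of Proposition 6.** We invert (3); related bounds are given by Drees et al. (2006). Put $A_n=A_0(n/k)$ and
$$\tilde Q_n(v)=\frac{U(n/(kv))-u_n}{a_n}=:Q_\gamma(v)+A_nv^{-\gamma}\psi_n(v),\qquad 0<v\le1.$$
If $\gamma<0$, letting $x\to\infty$ in (3) gives $a_n/a_0(n/k)=1+|\gamma|A_n\Psi(\infty)$. In all cases, (3) then yields, for every $\varepsilon>0$,
$$\sup_{0<v\le1}v^\varepsilon|\psi_n(v)-\psi(v)|\to0,\qquad |\psi(v)|\le C(1+\log^2v).\tag{17}$$

Let $x\ge0$ and $v=S_n(x)$. If $v>0$, then $\tilde Q_n(v)\le x\le\tilde Q_n(v-)$. Thus $x=Q_\gamma(v)+A_nv^{-\gamma}\tilde\psi$ for a number $\tilde\psi$ with $|\tilde\psi-\psi(v)|\le o(1)v^{-\varepsilon}$, uniformly in $x$. For $v\ge v_n:=|A_n|^{1/(2\varepsilon)}$ we have $A_n\tilde\psi\to0$ uniformly, and so
$$S(x)=v(1+\gamma A_n\tilde\psi)^{-1/\gamma}=v\{1-A_n\tilde\psi(1+o(1))\}.\tag{18}$$
If $v<v_n$, apply (18) at a point where $S_n=v_n$. Monotonicity then gives $S(x)\le2v_n$. In both cases,
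$$|S_n-S|\le C|A_n|(S_n+S)^{1-2\varepsilon}.\tag{19}$$
Hence $S_n\to S$, and (18) shows that $(S_n-S)/A_n\to S\psi(S)$ wherever $S>0$. Where $S=0$, also $S_n=0$ by the choice of $a_n$.

By (17), $\tilde Q_n(v-)\le Cv^{-\gamma_+-\varepsilon}$. This implies $S_n(x)+S(x)\le C(1+x)^{-1/(\gamma_++\varepsilon)}$. As $\gamma<2$, for small $\varepsilon$ inequality (19) provides a bounded, square-integrable envelope for $(S_n-S)/A_n$. Condition 2 follows by dominated convergence.

If $\rho<0<\gamma$, then $\psi$ is bounded and (17) holds with $\varepsilon=0$. So (18) holds for all $x$ with $\tilde\psi$ uniformly bounded, which gives the last assertion. ∎

**Proof of Corollary 7.** We have
$$\log\frac{\hat\pi_n}{\pi_n}=\log\frac Kk+\log\frac{S(x_n)}{S_n(x_n)}+\log S_{\hat\theta_n}(x_n)-\log S(x_n).$$
The first two terms are $O_{\mathbb P}(1/r_n)$. Uniformly for $\theta=(g,\sigma)$ near $\theta_0$, we have $\nabla_\theta\log S_\theta(x_n)=(g^{-2}\log x_n,0)^\top+O(1)$. By the mean value theorem and Theorem 3,
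$$\frac{r_n}{\log x_n}\log\frac{\hat\pi_n}{\pi_n}\xrightarrow{\mathcal D}\frac{\Lambda_1}{\gamma^2}.$$
Since $\log x_n=o(r_n)$, the logarithm may be replaced by $\hat\pi_n/\pi_n-1$. ∎
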